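\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{\bf Classification of local statistics for deformed GinUEs\\ with normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the complex Ginibre ensemble with a deterministic normal mean matrix, we determine all point processes on the whole plane that arise as limits of the rescaled spectrum. The size, mean, time, base point and scale may vary freely. Up to affine maps, the limits are the Ginibre process, determinantal edge processes indexed by Laguerre--P\'olya functions, a family of L\'evy--Khintchine type which contains the critical edge process, and deterministic configurations. In the same generality, Ginibre bulk statistics hold at some scale if and only if an explicit effective rank of the mean tends to infinity.
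\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

\begin{definition}
Let $A$ be a deterministic normal $N\times N$ matrix, whose eigenvalues $a_j$ we call \emph{atoms}, and let $G$ have independent standard complex Gaussian entries. The deformed GinUE with mean $A$ and time $\tau>0$, or \emph{ensemble} for short, is
\[
X=A+\sqrt s\,G,\qquad s=\tau/N,\qquad \theta:=1/s .
\]
Write $\xi(X)$ for its eigenvalue process. A \emph{local limit} is a limit in law of $\xi((X_m-z_m)/r_m)$, for the vague topology on locally finite configurations in $\C$. Here the ensembles $X_m$, the points $z_m$ and the scales $r_m>0$ are arbitrary.
\end{definition}

Liu and Zhang \cite{LZ23,LZ24} and Zhang \cite{Z} set out to list the local statistics of this model. They take means with a fixed finite set of eigenvalues and find three answers: the Ginibre process in the bulk \cite{Z}, repeated erfc kernels at regular edge points \cite{LZ22,LZ24}, and a new process at critical edge points \cite{LZ23}. Bulk statistics for wider classes of means, not necessarily normal, are obtained in \cite{MO,ASS}. Edge and critical universality for general noise are proved in \cite{CCEJ,CEJ}.

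These results give sufficient conditions for convergence, at a point of prescribed type and on a prescribed scale. They leave open which processes can occur at all, and exactly when the Ginibre process does. We answer both questions for normal means and complex Gaussian noise. The answer resembles the limit theory of sums of independent variables: some atoms survive individually, and the others act only through a drift and a Gaussian part. Parameter spaces of this kind are known in Hermitian theory \cite{OV,KT}, and go back to Schoenberg's description of P\'olya frequency functions \cite{S}.

\subsection{Main results}

For $z\in\C$ put
\[
H(z,u)=\theta-\sum_j\frac1{|a_j-z|^2+u},
\]
and let $\eta(z)$ be the unique positive solution of $H(z,\eta)=1/\eta$. Define the \emph{effective rank} $\kappa$ and the \emph{local scale} $\ell$ by
\begin{equation}\label{scale}
\kappa(z)=1+\sum_j\frac{\eta^2}{(|a_j-z|^2+\eta)^2},\qquad
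\frac1{\ell(z)^2}=\frac\kappa\eta+\frac{\eta^2}{\kappa}\Big|\sum_j\frac{a_j-z}{(|a_j-z|^2+\eta)^2}\Big|^2 .
\end{equation}

Write $x=(1+|a|^2)^{-1}$ and $x_j=(1+|a_j|^2)^{-1}$. A \emph{parameter} $\omega=(\mathbf a,\gamma,\chi,h,\beta)$ consists of a finite or countable multiset $\mathbf a=(a_j)$ in $\C$ with $\sum x_j^2<\infty$, and of numbers
\[
\gamma\ge0,\qquad \chi\in\C\text{ with }|\chi|\le\gamma,\qquad h\in\mathbb R,\qquad\beta\in\C\cup\{\infty\}.
\]
The parameter of an ensemble is given by its atoms and by
\[
\gamma=\chi=0,\qquad h=\theta-\sum_jx_j,\qquad\beta=\sum_j\bar a_jx_j^2 .
\]
We write $\omega_m\to\omega$ if the atoms converge vaguely and the four quantities $h$, $\beta$, $\gamma+\sum x_j^2$, $\chi+\sum\bar a_j^2x_j^3$ converge to their values at $\omega$. We call $\omega$
\begin{itemize}
\item \emph{finite} if $\gamma=0$ and $\mathbf a$ is finite;
\item \emph{summable} if $\gamma=0$ and $\sum x_j<\infty$;
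\item \emph{admissible} if it is not summable, or is summable with $\beta=\sum\bar a_jx_j^2$ and $h+\sum x_j>0$.
\end{itemize}

To a parameter that is not summable we attach the Laguerre--P\'olya function
\[
W(u)=e^{-h(u-1)-\gamma(u-1)^2/2}\prod_j\big(1+x_j(u-1)\big)e^{-x_j(u-1)} .
\]
Its Laplace transform $\Phi(\zeta)=\int_0^\infty e^{-\zeta u}W(u)\,du$ is entire. Let $p\ge0$ be the continuous function with $\int_{\mathbb R}e^{-uy}p(y)\,dy=1/W(u)$ for $u>0$. We denote by $\mathrm{Pol}_W$ the determinantal process with kernel
\begin{equation}\label{kernel}
K_W(z,z')=\frac1\pi\sqrt{p(2\Re z)\,p(2\Re z')}\;\Phi(z+\bar z'),
\end{equation}
and by $\mathrm{Gin}$ the one with kernel $\pi^{-1}e^{z\bar z'-|z|^2/2-|z'|^2/2}$.

\begin{proposition}\label{conv}
Let $X_m$ be ensembles with parameters $\omega_m$.
\begin{enumerate}
\item[(a)] If $\kappa_m(z_m)\to\infty$, then $\xi((X_m-z_m)/\ell_m(z_m))\to\mathrm{Gin}$.
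\item[(b)] If $\omega_m\to\omega$ with $\omega$ admissible and $\beta=\infty$, then $\xi(-\beta_mX_m)\to\mathrm{Pol}_W$.
\item[(c)] If $\omega_m\to\omega$ with $\omega$ admissible and $\beta\ne\infty$, then $\xi(X_m)$ converges to a process $\Xi_\omega$ that depends only on $\omega$. For finite $\omega$ it is the spectrum of $\mathrm{diag}(\mathbf a)+(h+\sum x_j)^{-1/2}G$. Otherwise it is determined by its correlation functions, which are given by \eqref{formula} and \eqref{limit}.
\end{enumerate}
Except when $\omega$ is finite, we also have locally uniform convergence of all correlation functions. Every admissible parameter is a limit of parameters of ensembles.
\end{proposition}

Our main results say that nothing else can happen, and that the condition in (a) is necessary.

\begin{theorem}[Classification]\label{class}
A point process on $\C$ is a local limit of deformed GinUEs with normal means if and only if, up to a map $z\mapsto\lambda z+z_0$ with $\lambda\ne0$, it is one of the following:
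\begin{enumerate}
\item[(I)] the Ginibre process $\mathrm{Gin}$;
\item[(II)] an edge process $\mathrm{Pol}_W$;
\item[(III)] a process $\Xi_\omega$, with $\omega$ admissible and $\beta\ne\infty$;
\item[(IV)] a deterministic locally finite configuration, possibly empty.
\end{enumerate}
Each of them occurs for a sequence with $\tau=1$ and uniformly bounded means.
\end{theorem}

\begin{theorem}[Criterion for bulk universality]\label{iff}
For any deformed GinUEs $X_m$ with normal means, any $z_m\in\C$ and any $r_m>0$,
\[
\xi\big((X_m-z_m)/r_m\big)\to\mathrm{Gin}
\quad\Longleftrightarrow\quad
\kappa_m(z_m)\to\infty\ \text{ and }\ r_m/\ell_m(z_m)\to1 .
\]
\end{theorem}

\begin{remark}
In the setting and notation of \cite{Z} we have $\eta\to t_0$, $\kappa\sim Nt_0^2P_1$ and $\ell^{-2}\sim N(t_0P_1+|P_0|^2/P_1)$. So (a) contains the limit found there, though not its rate. If $W$ is proportional to $u^re^{-u^2/2}$, then \eqref{kernel} is the repeated erfc kernel of \cite{LZ22,LZ24}. The critical process of \cite{LZ23} is $\Xi_\omega$ with $\gamma>0$ and finitely many atoms, all at the origin.
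\end{remark}

\begin{remark}
By Theorem \ref{class} and \eqref{formula}, a local limit that is not deterministic has correlation functions that are locally $O(\prod_{i<j}|z_i-z_j|^2)$. In particular, no sequence of deterministic normal means produces a nontrivial Poisson process.
\end{remark}

\begin{remark}
Normality cannot be dropped. The mean $s^{-1/2}\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ gives, as $s\to0$, the two square roots of a Gaussian variable; see \cite{BC} for such outliers. We prove that no process of type (II) or (III) is Ginibre. We do not prove that $\omega\mapsto\Xi_\omega$ is injective, or that (II) and (III) are disjoint.
\end{remark}

\section{Integral representation of correlation functions}

\subsection{Notation}

We take $A$ diagonal. Scalars also stand for multiples of the identity. We write $\|\cdot\|$ for the Hilbert--Schmidt norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\Delta$ for the Vandermonde determinant. The disc $|w-z|<t$ is $\mathbb D(z,t)$, and $\oint_{z,t}$ denotes the mean over $w$ in its boundary. Hermitian matrices carry the measure $\prod dB_{ii}\prod_{i<j}d^2B_{ij}$, and $\E[\delta(B)\Pi]$ is the density at $0$ of the measure $\E[\Pi;B\in\cdot\,]$.

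An affine image of an ensemble is an ensemble. In particular $(X-z)/\sqrt{\eta(z)}$ has $h=1$; we call it \emph{normalised at $z$}. Along a subsequence, normalised ensembles satisfy either $\kappa\to\infty$ or $\omega_m\to\omega$. We usually omit the index $m$. Estimates hold for large $m$, with constants $c,C$ independent of $m$.

\subsection{Matrix variables}

Let $Z=\mathrm{diag}(z_1,\dots,z_n)$, let $T$ be strictly upper triangular, put $S=Z+T$, and let $Y\in\C^{n\times n}$. Define
\[
M(a)=\begin{pmatrix}a-Z&-Y\\Y^*&\bar a-Z^*\end{pmatrix},\quad
P(a)=(a-S)(a-S)^*+1,\quad d(a)=\prod_i(|a-z_i|^2+1).
\]
A subscript $j$ means evaluation at $a_j$. Let $v_j$ be independent centred complex Gaussian row vectors with $\E v_j^*v_j=P_j^{-1}$, and set
\begin{gather*}
B=\sum_jv_j^*v_j-\theta,\qquad L=\sum_jM_j^{-1}\otimes v_j^*v_j,\\
\cF=e^{-\theta\Tr(YY^*-1)}\prod_j\frac{\det M_j}{d_j},\qquad\cG=\prod_j\frac{d_j}{\det P_j}.
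\end{gather*}
The next formula combines a Schur decomposition with duality, as in \cite{LZ22,LZ23,MO}. It is arranged so that no constant depends on $N$.

\begin{proposition}\label{rep}
For $n\le N$ the $n$-point correlation function is
\begin{equation}\label{formula}
R^{(n)}(z_1,\dots,z_n)=\frac{|\Delta(z)|^2}{\pi^{n(n+1)}}\iint\cF\,\cG\;\E[\delta(B)\det L]\,dY\,dT .
\end{equation}
For $n=1$, keep $z$ in $P$, replace it by $w$ in $M$, take $Y=\sqrt u$, and put
\begin{equation}\label{tilde}
\widetilde R(z,w)=\frac1\pi\int_0^\infty e^{-\theta(u-1)}\prod_j\frac{|a_j-w|^2+u}{|a_j-z|^2+1}\;\E[\delta(B)\det L]\,du .
\end{equation}
Then for every disc $\mathcal U$ and $t>0$, with $\lambda,\lambda'$ running over the eigenvalues,
\begin{equation}\label{palm}
\E\sum_{\lambda\in\mathcal U}\prod_{\lambda'\ne\lambda}\max\Big(1,\frac{t^2}{|\lambda'-\lambda|^2}\Big)\le\int_{\mathcal U}\exp\Big(\oint_{z,t}\log\widetilde R(z,w)\Big)d^2z .
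\end{equation}
\end{proposition}

\begin{proof}
An ordered $n$-tuple of eigenvalues gives $XV=VS$ with $V^*V=1$. Complete $V$ to a unitary matrix $(V,V_\perp)$ and put $X'=V_\perp^*XV_\perp$. This partial Schur decomposition has Jacobian $|\Delta(z)|^2\prod_i|\det(X'-z_i)|^2$ with respect to the flag measure $\pi^{-n}\delta(V^*V-1)dV$; see \cite{MO}. Integrating out $V^*XV_\perp$ gives
\[
R^{(n)}=\frac{|\Delta(z)|^2}{\pi^n(\pi s)^{Nn}}\iint\delta(V^*V-1)\,e^{-\theta\|AV-VS\|^2}\,\E\prod_i|\det(X'-z_i)|^2\,dV\,dT,
\]
where $X'=A'+\sqrt sG'$ and $A'=V_\perp^*AV_\perp$. By the duality formula \cite{Gr}, \cite[(2.28)]{LZ23}, valid for any $A'$, the expectation equals
\[
(\pi s)^{-n^2}\int e^{-\theta\|Y\|^2}\det\begin{pmatrix}1\otimes A'-Z\otimes1&-Y\otimes1\\Y^*\otimes1&1\otimes A'^*-Z^*\otimes1\end{pmatrix}dY .
\]
This matrix is a compression of $\bigoplus M_j$. Let $v_j$ be the rows of $V/\sqrt s$. By Jacobi's identity for complementary minors, the determinant is $s^{2n^2}\det L\prod\det M_j$. On the constraint $\sum v_j^*v_j=\theta$ we have
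\[
\theta\|AV-VS\|^2=\sum_jv_jP_jv_j^*-n\theta .
\]
After changing variables to the $v_j$, all powers of $s$ cancel and \eqref{formula} follows.

For \eqref{palm}, Jensen's formula gives
\[
|\det(X'-z)|^2\prod_{\lambda'}\max\big(1,t^2/|\lambda'-z|^2\big)=\exp\oint_{z,t}\log|\det(X'-w)|^2 .
\]
Integrate over $(V,X')$ and apply H\"older's inequality.
\end{proof}

\subsection{Sketch of the proofs}

In general \eqref{formula} does not concentrate at a saddle point. We bound its integrand uniformly and use dominated convergence, which gives Proposition \ref{conv}. For Theorem \ref{class} we then treat the degenerate situations. A window much smaller than $\ell$ is empty. A parameter that is not admissible forces unboundedly many eigenvalues into the window. If $\ell$ is everywhere much smaller than the window, the eigenvalues freeze at the atoms. The main point in Theorem \ref{iff} is that no $\Xi_\omega$ is Ginibre, which we deduce from \eqref{palm} at large $t$.

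\subsection{Uniform estimates}

In this subsection $h$ is bounded, and we put
\[
\kappa=1+\sum x_j^2,\qquad\ell^{-2}=\kappa+|\beta|^2/\kappa,\qquad\mu=\ell\sqrt\kappa,\qquad q=\ell\beta/\sqrt\kappa .
\]
Then $\mu^2+|q|^2=1$, and $\kappa,\ell$ agree with \eqref{scale} at $z=0$ when $h=1$. Assume that $\kappa\to\infty$, or that $\omega_m\to\omega$ with $\omega$ not finite. With the $x_j$ in decreasing order, $\sum_{j\ge r}x_j^2\ge c_r\kappa$ for every $r$. Keeping the terms of degree $0$ and $r$ in $y$, we obtain
\begin{equation}\label{ND}
\prod_j(1+yx_j^2)\ge c_r'(1+\kappa y)^r,\qquad y\ge0 .
\end{equation}
Put $(Z,T,S)=\ell(\hat Z,\hat T,\hat S)$ with $\hat Z$ bounded, $\hat B=B/\sqrt\kappa$ and $\hat L=\ell L/\sqrt\kappa$. Then \eqref{formula} becomes
\begin{equation}\label{scaled}
\ell^{2n}R^{(n)}(\ell\hat z)=\frac{|\Delta(\hat z)|^2}{\pi^{n(n+1)}}\iint\cF\,\cG\;\E[\delta(\hat B)\det\hat L]\,\kappa^{n^2/2}\,dY\,d\hat T .
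\end{equation}
We freely use that the $L^p$ norms of Gaussian polynomials of bounded degree are comparable.

\begin{lemma}\label{T}
For every $r$ and every polynomial $\Pi$ of bounded degree in the $v_j,\bar v_j$,
\[
\cG\,\big|\E[\delta(\hat B)\Pi]\big|\le C_r(1+\|\hat T\|)^{-r}\|\Pi\|_2 .
\]
If $\hat T$ is fixed, $\|\Pi\|_2$ is bounded and $(\hat B,\Pi)$ converges in law, then $\E[\delta(\hat B)\Pi]$ converges to the same expression for the limit.
\end{lemma}

\begin{proof}
Put $\Lambda=1+\mu\|\hat T\|$, so that $\|S\|\le C\Lambda/\sqrt\kappa$.

\emph{The factor $\cG$.} By Cauchy--Binet, $\det P$ is the sum of the squared moduli of all minors of $a-S$. The principal minors contribute $d$. The others have degree at most $n-2$ in $a$, and their linear parts in $T$ give
\begin{equation}\label{smallT}
\det P/d=1+x^2\|T\|^2\big(1+O(\|S\|)\big)\qquad(\|S\|\le1).
\end{equation}
With $g(y)=\min(y,y^{1/n})$, we claim that $\det P/d\ge1+cx^2g(\|T\|^2)$ for all $T$. For $|a|\le2\|Z\|+1$ the minors of size one suffice. Otherwise let $E=(a-Z)(a-S)^{-1}-1$, which is strictly upper triangular. The minors of size $n-1$ give $\det P/d\ge1+cx\|E\|^2$. Since $T(a-Z)^{-1}=E-E^2+\cdots$, we have $\|E\|^2\ge cg(x\|T\|^2)\ge cxg(\|T\|^2)$. This proves the claim. By \eqref{ND}, $\cG$ decays faster than any power of $\Lambda$.

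\emph{The expectation.} Separating the cases $|a|\ge2\|S\|$ and $|a|<2\|S\|$ gives $cx\Lambda^{-2}\le P^{-1}\le Cx\Lambda^2$. The resolvent identity then gives
\begin{equation}\label{P}
P^{-1}=x+x^2(\bar aS+aS^*)+O(x^2\|S\|^2\Lambda^4),\qquad
\E\hat B=q\hat S+\bar q\hat S^*+O(\Lambda^6/\sqrt\kappa).
\end{equation}
For Hermitian $\Omega$, the variable $\Tr\Omega\hat B$ is a constant plus $\sum\lambda_l|g_l|^2$. Here the $g_l$ are independent standard Gaussians, and the $\lambda_l$ are the eigenvalues of the matrices $\kappa^{-1/2}P_j^{-1/2}\Omega P_j^{-1/2}$. The $k$th Laguerre coefficient of $e^{i\lambda|g|^2}$ is $(-i\lambda)^k(1-i\lambda)^{-k-1}$. If $\deg\Pi\le2k_0$, projection onto polynomials of that degree therefore yields
\[
\big|\E[e^{i\Tr\Omega\hat B}\Pi]\big|^2\le\|\Pi\|_2^2\,\frac{(1+\sum\lambda_l^2)^{k_0}}{\prod(1+\lambda_l^2)}
\le C_r\|\Pi\|_2^2\,\frac{(1+\Lambda^4\|\Omega\|^2)^{k_0}}{(1+\Lambda^{-4}\|\Omega\|^2)^r},
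\]
where we used \eqref{ND}. Fourier inversion gives the convergence statement, and also the bound $|\E[\delta(\hat B)\Pi]|\le C\Lambda^C\|\Pi\|_2$.

Apply this bound to $(1+\|B'\|^2)^r\Pi$, where $B'=\hat B-q\hat T-\bar q\hat T^*$. By \eqref{P} the moments of $B'$ are $O(\Lambda^C)$, while $\|B'\|^2=2|q|^2\|\hat T\|^2$ on $\{\hat B=0\}$. So we gain any power of $1+|q|\|\hat T\|$ at the cost of a power of $\Lambda$, which $\cG$ absorbs. Since $\mu^2+|q|^2=1$, the lemma follows.
\end{proof}

Let $t_i\ge-1$ be the eigenvalues of $YY^*-1$, and put $|t|=\sum|t_i|$. In the next lemma the bounded matrix $\hat Z$ used in $M$ and $\cF$ may differ from the one used in $S$.

\begin{lemma}\label{Y}
For a suitable $C$, the quantity $(|\cF|+\|\cF\det\hat L\|_2)(1+\|\hat T\|)^{-C}$ is at most
\begin{enumerate}
\item[(i)] $e^{-c\kappa(1+|t|)}$, if $\kappa\to\infty$ and $\max|t_i|\ge1/2$;
\item[(ii)] $Ce^{-c|t|}$, if $\omega_m\to\omega$ and either $\omega$ is admissible, or $h=1$ and $\hat Z\to0$.
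\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cF=e^{-h\sum t_i}\prod f(a_j)$ with $f=e^{-x\sum t_i}\det M/d$. Put $\psi(y)=y^2/(1+|y|)$, so that $\log(1+y)-y\le-\psi(y)/2$. Fix a large $R$. Call an atom \emph{far} if $|a|>R$, and \emph{near} otherwise.

\emph{Far atoms.} At $Z=0$ the inverse of $M$ is
\[
\mathsf R_Y=\begin{pmatrix}\bar a(|a|^2+YY^*)^{-1}&Y(|a|^2+Y^*Y)^{-1}\\-Y^*(|a|^2+YY^*)^{-1}&a(|a|^2+Y^*Y)^{-1}\end{pmatrix}.
\]
Since $d$ is the value of $\det M$ at $Y=1$, we have, with $\mathsf Z=Z\oplus Z^*$,
\begin{equation}\label{series}
\log f=\sum_i\big(\log(1+xt_i)-xt_i\big)-\sum_{k\ge1}\frac1k\Tr\big((\mathsf R_Y\mathsf Z)^k-(\mathsf R_1\mathsf Z)^k\big).
\end{equation}
All blocks of $\mathsf R_Y$ are $O(1/|a|)$. The diagonal blocks differ from their values at $Y=0$ by $O(\|Y\|^2/|a|^3)$. The off-diagonal blocks are $O(\|Y\|/|a|^2)$, and they enter a trace in pairs. For $k=1$ we also use $x-(|a|^2+1+t_i)^{-1}=x^2t_i+O(x\psi(xt_i))$. Hence the series over $k$ contributes
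\begin{equation}\label{far}
x^2\big(\bar a\Tr Z(YY^*-1)+a\Tr Z^*(Y^*Y-1)\big)+O\Big(\frac{\|Z\|}{R}\sum_i\psi(xt_i)+\|Z\|^2x^2(1+|t|)\Big).
\end{equation}
So, with $C$ independent of $R$,
\[
\prod_{\rm far}|f(a_j)|\le\exp\Big(-\frac14\sum_{\rm far}\sum_i\psi(x_jt_i)+C\varepsilon_R(1+|t|)\Big),\quad
\varepsilon_R=\|Z\|\Big|\sum_{\rm far}\bar a_jx_j^2\Big|+\|Z\|^2\sum_{\rm far}x_j^2 .
\]
There are $O(\kappa)$ near atoms, so $\varepsilon_R=O(\sqrt\kappa)$. For far atoms we also have
\[
M^{-1}\otimes P^{-1}=x^2(\bar a\oplus a)+O\big(x^2(1+\|Y\|)\Lambda^C\big).
\]
The fluctuation of the $j$th term of $L$ has variance $O(x_j^3\Lambda^C)$. Thus the far part $\hat L_{\rm far}$ of $\hat L$ has $L^p$ norms $O((1+\|Y\|)\Lambda^C)$.

\emph{Near atoms.} Let $\mathcal M=\bigoplus_{\rm near}M_j$, and let $\mathcal V$ be the column of the blocks $(\ell/\sqrt\kappa)^{1/2}\,1_{2n}\otimes v_j$ over near $j$. Then $\|\mathcal V\|$ has bounded moments, and
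\[
\det\mathcal M\,\det\hat L=\det\begin{pmatrix}\mathcal M&-\mathcal V\\\mathcal V^*&\hat L_{\rm far}\end{pmatrix}.
\]
This matrix differs from $\mathcal M\oplus1$ by rank at most $4n^2$. Multiply it on the left by the inverse of $((\mathcal M\mathcal M^*)^{1/2}+\kappa^{-1/2})\oplus1$. All but $4n^2$ singular values of the product are at most $1$, and the rest are at most $C\sqrt\kappa(1+\|\mathcal V\|+\|\hat L_{\rm far}\|)$. The singular values of $M_j$ are within $\|Z\|$ of the numbers $(|a_j|^2+1+t_i)^{1/2}$, each taken twice. So, up to a factor $C(\kappa\Lambda(1+|t|))^C$, the near atoms and $\det\hat L$ together contribute at most
\[
\prod_{\rm near}\prod_i\big(1+x_jt_i+C\kappa^{-1/2}(2+x_jt_i)\big)e^{-x_jt_i}.
\]
The same bound holds without $\det\hat L$. Each factor is at most $\exp(C\kappa^{-1/2}-\psi(x_jt_i)/2)$.

\emph{Conclusion.} Part (i) follows from $\sum_j\psi(x_jy)\ge(\kappa-1)\psi(y)$.

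In (ii), suppose first that $\omega$ is not summable. The function $y^{-1}\sum_{\rm far}\psi(x_jy)$ increases in $y>0$, and its limit in $m$ is unbounded in $y$. So the sum of the $\psi$ terms dominates all terms linear in $|t|$.

If $\omega$ is summable, then $\limsup_m\varepsilon_R\to0$ as $R\to\infty$, under either hypothesis. Our bound is at most a polynomial times
\[
\exp\Big(-\Big(h+\sum_{\rm near}x_j\Big)\sum_it_i+C\varepsilon_R|t|\Big),
\]
which decays exponentially when $R$ is large.
\end{proof}

\subsection{Lemmas on the logarithmic determinant}

Let $F(D,s)=\E\log|\det(D+\sqrt sG)|^2$. If $D$ has squared singular values $\alpha_j>0$, put
\[
\cE(\alpha)=F(D,s)-\sum_j\log\alpha_j,\qquad W_\alpha(u)=e^{-\theta u}\prod_j(1+u/\alpha_j).
\]
For $D=A-z$ we write $\cE(z)$ and $W_z$. In the sense of distributions,
\begin{equation}\label{lap}
\pi^{-1}\partial\bar\partial\,\cE=R^{(1)}-\sum_j\delta_{a_j}.
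\end{equation}
Below, $\mathsf e_0,\mathsf e_1,\dots$ are independent standard exponential variables.

\begin{lemma}\label{logdet}
\begin{enumerate}
\item[(a)] Let $Q_j=\mathsf e_0/\alpha_j+\sum_i\mathsf e_i/\alpha_i$ and $\varphi_j(y)=\int_0^\infty ue^{-yu}\prod_{i\ne j}(1+u/\alpha_i)\,du$. Then
\[
\cE(\alpha)=\sum_j\alpha_j^{-2}\,\E[\varphi_j(Q_j);Q_j>\theta]\le\sum_j\alpha_j^{-2}\int_0^\infty uW_\alpha(u)\,du .
\]
If $\theta>\sum\alpha_j^{-1}$, this is at most $(\theta-\sum\alpha_j^{-1})^{-2}\sum\alpha_j^{-2}$.
\item[(b)] Let $\sigma=\sqrt s\,g_0-s\,g_1^*(D+\sqrt sG)^{-1}g_2$, where the scalar $g_0$ and the vectors $g_1,g_2$ are independent standard Gaussians. Appending $y>0$ to $\alpha$ gives
\[
\cE(\alpha,y)-\cE(\alpha)=\E\log_+(|\sigma|^2/y).
\]
In particular $F$ is nondecreasing in each $\alpha_j$.
\item[(c)] $\cE(\alpha)\ge\max_{u\ge0}\log W_\alpha(u)\ge0$.
\end{enumerate}
\end{lemma}

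\begin{proof}
(a) We have $\partial_sF=\mathcal LF$, where $\mathcal L=\sum\partial_{D_{ij}}\bar\partial_{D_{ij}}$. By the Poincar\'e--Lelong formula, $\mathcal L\log|\det|^2$ is $\pi$ times the area measure on singular matrices. Parametrise a singular matrix $X$ by its unit kernel vector $v$ and by $X'=XV_\perp$. The area element is $\pi^{-1}\det(X'^*X')\,dX'\,\delta(\|v\|^2-1)dv$. Thus
\[
\partial_sF=(\pi s)^{-N}\int\delta(\|v\|^2-1)\,e^{-\theta\|Dv\|^2}\,\E\det(X'^*X')\,dv,\qquad X'=DV_\perp+\sqrt sG'.
\]
Take $D$ diagonal. By Cauchy--Binet, the expectation is $\sum_k(k+1)!\,s^ke_{N-1-k}$, where $e_l$ is the $l$th elementary symmetric function of the eigenvalues of $V_\perp^*D^*DV_\perp$. This equals
\[
\theta^2\int_0^\infty ue^{-\theta u}\sum_j|v_j|^2\prod_{i\ne j}(\alpha_i+u)\,du .
\]
Rescaling $v$ by $\sqrt s$ gives $-\partial_\theta F=\sum_j\alpha_j^{-2}\varphi_j(\theta)p_j(\theta)$, where $p_j$ is the density of $Q_j$. Integrate from $\theta$ to $\infty$. The bounds follow because $\varphi_j$ decreases.

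(b) The Schur complement of the added diagonal entry is $\sqrt y+\sigma$, and the law of $\sigma$ is rotation invariant. So the added entry increases $F$ by $\E\log\max(y,|\sigma|^2)$.

(c) Put $\Psi_u=\log\det(DD^*+u)-u/s$ and $\Psi=\max_{u\ge0}\Psi_u$, with $\Psi=\log|\det D|^2$ at $s=0$. We must show that $\Psi\le F$. A direct calculation gives
\[
\mathcal L\Psi_u=u\big(\Tr(DD^*+u)^{-1}\big)^2,\qquad\partial_s\Psi_u=u/s^2 .
\]
These agree at every point $(D,s)$ at which $u$ is the maximiser.

For $\varepsilon>0$ and $0\le s\le s_0$, consider $\Psi(D,s)-F(D,s+\varepsilon)-\varepsilon(\|D\|^2+(N^2+1)s)$. It is upper semicontinuous, nonpositive at $s=0$, and tends to $-\infty$ as $D\to\infty$. Suppose it has a positive maximum. Replacing $\Psi$ by the maximising $\Psi_u$ gives a smooth function with a maximum at the same point. So $\partial_s-\mathcal L$ of that function is nonnegative there. But it equals $-\varepsilon$, a contradiction. Now let $\varepsilon\to0$.
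\end{proof}

\begin{lemma}\label{sep}
Suppose that the annulus $e^{-\varepsilon}t\le|w-z|\le e^\varepsilon t$ contains no atom, and that $\cE\le\mathsf d$ on it. With probability at least $1-\mathsf d/\varepsilon$, the matrix $X$ has no eigenvalue on $\partial\mathbb D(z,t)$ and has as many eigenvalues in $\mathbb D(z,t)$ as $A$.
\end{lemma}

\begin{proof}
Run a matrix Brownian motion from $A$ to $X$. Along it,
\[
I(r)=\oint_{z,r}\log\big|\det(X-w)/\det(A-w)\big|^2
\]
is a continuous submartingale starting at $0$, by plurisubharmonicity. Jensen's formula gives
\[
I(e^\varepsilon t)+I(e^{-\varepsilon}t)-2I(t)=2\sum_\lambda\big(\varepsilon-\big|\log(|\lambda-z|/t)\big|\big)_+ .
\]
Stop when an eigenvalue first meets the circle, or at time $s$ if none does. By optional stopping, the left side has expectation at most $2\mathsf d$. The right side is nonnegative, and is at least $2\varepsilon$ if the circle is met.
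\end{proof}

\section{Proofs of Proposition \ref{conv} and Theorems \ref{class} and \ref{iff}}

\subsection{Proof of Proposition \ref{conv}}

We let $\hat Z$ vary along a convergent sequence, so that the limits below are locally uniform. In Steps 1 and 2 the limiting correlation functions are locally at most $C^n$, by Hadamard's inequality. Their convergence therefore implies convergence in law. Put $k_n=\prod_{j<n}j!$. We use the Harish-Chandra--Itzykson--Zuber formula \cite{IZ}: for diagonal $D,D'$ and Haar unitary $U$,
\begin{equation}\label{hciz}
\int e^{\Tr DUD'U^*}dU=k_n\,\frac{\det[e^{D_{ii}D'_{jj}}]}{\Delta(D)\Delta(D')} .
\end{equation}

\medskip\noindent{\bf Step 1: The bulk.}
Normalise at $z_m$, and pass to a subsequence along which $\mu$ and $q$ converge. By Lemmas \ref{T} and \ref{Y}(i), we may restrict \eqref{scaled} to $\max|t_i|\le1/2$. Write $Y=(1+\kappa^{-1/2}\mathsf K)^{1/2}U$, with $\mathsf K$ Hermitian and $U$ unitary. Then
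\[
\kappa^{n^2/2}dY=\pi^{n(n+1)/2}k_n^{-1}\,d\mathsf K\,dU .
\]
In this region \eqref{series} holds for every atom. The diagonal and off-diagonal blocks of $\mathsf R_Y$ are $O(x^{1/2})$ and $O(x)$ respectively. They differ from those of $\mathsf R_U$ by $O(x^{3/2}|t|)$ and $O(x|t|)$. Hence the terms $k\ge3$ sum to $O(\kappa\|Z\|^3)=o(1)$. The other terms give
\[
\log\cF\to-\tfrac12\Tr\mathsf K^2+\Tr\mathsf K(q\hat Z+\bar qU\hat Z^*U^*)+\mu^2\Tr(\hat ZU\hat Z^*U^*-\hat Z\hat Z^*).
\]
The error in the term $k=1$ is $O(\|Z\|\|\mathsf K\|^2)$, and the terms $k\ge2$ have bounded sum. So $|\cF|\le Ce^{-c\|\mathsf K\|^2}$ throughout the region. In the same way $\|\det\hat L\|_2\le C\Lambda^C$, and in every $L^p$
\[
\hat L\to\begin{pmatrix}q&\mu U\\-\mu U^*&\bar q\end{pmatrix}\otimes1,
\]
a matrix of determinant $1$. By \eqref{smallT}, $\cG\to e^{-\mu^2\|\hat T\|^2}$. By \eqref{P} and the central limit theorem, $\hat B\to\Theta+q\hat S+\bar q\hat S^*$ in law. Here $\Theta$ is a GUE matrix, with density $(2\pi)^{-n/2}\pi^{-n(n-1)/2}e^{-\Tr\Theta^2/2}$.

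Lemma \ref{T} justifies dominated convergence. The integral over $\hat T$ gives the factor $(2\pi)^{-n/2}e^{-\Tr(q\hat Z+\bar q\hat Z^*)^2/2}$. After the Gaussian integral over $\mathsf K$, the limit of \eqref{scaled} is
\[
\frac{|\Delta(\hat z)|^2}{\pi^nk_n}\int e^{\Tr(\hat ZU\hat Z^*U^*-\hat Z\hat Z^*)}dU=\pi^{-n}e^{-\sum|\hat z_i|^2}\det[e^{\hat z_i\bar{\hat z}_j}].
\]
This proves (a).

\medskip\noindent{\bf Step 2: The edge.}
Rotate so that $\beta_m<0$, passing to a subsequence along which the rotated parameters converge. Write $(Z,T,S)=|\beta_m|^{-1}(\check Z,\check T,\check S)$. Since $\ell|\beta_m|/\sqrt\kappa\to1$, Lemmas \ref{T} and \ref{Y}(ii) provide domination.

For almost every $Y$ we have $\cG\to1$ and $\det(L/|\beta_m|)\to1$. By \eqref{far},
\[
\cF\to\det W(YY^*)\,e^{-\Tr\check Z(YY^*-1)-\Tr\check Z^*(Y^*Y-1)} .
\]
Also $B\to B_0-\check S-\check S^*$ in law, where
\[
B_0=-h+\sqrt\gamma\,\Theta+\sum_jx_j(g_j^*g_j-1)
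\]
and the $g_j$ are independent standard Gaussian rows. The diagonal entries of $B_0$ are independent. Their common density $p_0$ has Laplace transform $1/W(1+\cdot)$, so $p(y)=e^yp_0(y)$. Integration over $\check T$ removes the off-diagonal entries of $B_0$ and leaves $\prod_ip_0(2\Re\check z_i)$.

Now use the singular value decomposition $Y=U_1\sqrt u\,U_2$, for which $dY=\pi^{n^2}k_n^{-2}\Delta(u)^2du\,dU_1dU_2$ on ordered $u$. Two applications of \eqref{hciz} and Andr\'eief's identity give
\[
\int\det W(YY^*)\,e^{-\Tr\check ZYY^*-\Tr\check Z^*Y^*Y}dY=\pi^{n^2}\frac{\det[\Phi(\check z_i+\bar{\check z}_j)]}{|\Delta(\check z)|^2}.
\]
So the rescaled correlation functions converge to $\det[K_W(\check z_i,\check z_j)]$. This proves (b).

\medskip\noindent{\bf Step 3: Parameters that are not finite, with $\beta\ne\infty$.}
Suppose that $f$ is continuous near the atoms of $\omega$, and that for large $a$ it is $|a|^{-2}$ times a convergent power series in $1/a$ and $1/\bar a$. Then
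\[
f(a)=f_0x+(f_1\bar a+f_2a)x^2+(f_3\bar a^2+f_4a^2)x^3+f_5x^2+o(x^2).
\]
Define the compensated sum
\[
\langle f\rangle=-hf_0+\beta f_1+\bar\beta f_2+\chi f_3+\bar\chi f_4+\gamma f_5+\sum_j\big(f(a_j)-f_0x_j-(f_1\bar a_j+f_2a_j)x_j^2\big).
\]
For an ensemble it equals $\sum f(a_j)-\theta f_0$. It converges along $\omega_m\to\omega$, by the definition of this convergence. For almost every $Y$ all $M(a_j)$ are invertible. So $\cF\cG$, and the pair $(B,L)$ in law, converge to
\begin{equation}\label{limit}
\begin{gathered}
\cF\cG=\exp\big\langle\log(\det M/\det P)\big\rangle,\qquad
B=\langle P^{-1}\rangle+\sqrt\gamma\,\Theta+\sum_j(v_j^*v_j-P_j^{-1}),\\
L=\langle M^{-1}\otimes P^{-1}\rangle+\sum_jM_j^{-1}\otimes(v_j^*v_j-P_j^{-1}).
\end{gathered}
\end{equation}
The independent GUE matrix $\Theta$ comes from the central limit theorem for the escaping atoms. These atoms cause no fluctuation in $L$, where their variances are $O(x_j^3)$. By Lemmas \ref{T} and \ref{Y}(ii), the correlation functions converge to \eqref{formula} with these substitutions.

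It remains to see that they determine the limit. On compact sets the same lemmas give
\[
\widetilde R(z,w)\le C\prod_j\frac{|a_j-w|^2+1}{|a_j-z|^2+1}.
\]
The logarithm of this product vanishes at $w=z$, and its Laplacian in $w$ is locally bounded, uniformly in $m$. Apply \eqref{palm} to a disc $\mathcal U$ of radius $t/4$. We obtain $\sup_m\E\,4^{\xi(X_m)(\mathcal U)}<\infty$ for every disc $\mathcal U$. Hence the sequence is tight, and all its limit points have the same correlation functions and finite exponential moments. They therefore coincide.

\medskip\noindent{\bf Step 4: Finite parameters.}
We prove slightly more than is needed for (c). Let $\omega_m\to\omega$, with $\omega$ finite and $\theta'=h+\sum x_j>0$. Split $A=A^0\oplus A'$ into the converging and the escaping atoms, and let $\sum'$ run over the latter. Suppose that
\begin{equation}\label{r}
r_m\to r\in[0,1],\qquad r_m{\sum_j}'\bar a_jx_j^2\to0 .
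\end{equation}
We claim that $\xi(X/r_m)$ converges to the zero set of $z\mapsto\det(\mathrm{diag}(\mathbf a)+\theta'^{-1/2}G-rz)$. For admissible $\omega$ we can take $r_m=1$, which completes (c).

Fix a disc, and put $\alpha_j=|a_j-r_mz|^2$ for the escaping atoms. Uniformly for $z$ in the disc,
\[
\theta-{\sum}'\alpha_j^{-1}\to\theta',\qquad{\sum}'\alpha_j^{-2}\to0 .
\]
Let $X'=A'+\sqrt sG_{22}$. By Lemmas \ref{logdet}(a) and \ref{sep}, with probability tending to one $X'/r_m$ has no eigenvalue in the disc. On that event the eigenvalues of $X/r_m$ in the disc are the zeros of $\det(A^0-r_mz+\Sigma(z))$, where
\[
\Sigma(z)=\sqrt s\,G_{11}-s\,G_{12}(X'-r_mz)^{-1}G_{21}.
\]
Each entry of $\Sigma(z)$ has the law of $\sigma$ in Lemma \ref{logdet}(b), and so does $e^*\Sigma(z)e$ for each unit vector $e$.

Apply Lemma \ref{logdet}(a) to $(\alpha,y)$. The terms of the escaping atoms tend to $0$ in total. In the term of $y$, we have $Q-\sum'\alpha_j^{-1}\to(\mathsf e_0+\mathsf e_1)/y$ in law, and $\varphi(y'+\sum'\alpha_j^{-1})\to y'^{-2}$ uniformly for $y'\ge\theta'/2$. Therefore, uniformly in $z$,
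\[
\E\log_+(|\sigma|^2/y)\to\int_{\theta'y}^\infty e^{-u}\frac{du}u=\E\log_+\frac{\mathsf e_0}{\theta'y}\qquad(y>0).
\]
These are convex functions of $\log y$, so their derivatives converge. Thus $|\sigma|^2\to\mathsf e_0/\theta'$ in law.

Given $X'$ and $G_{21}$, the rows of $\Sigma(z)$ are independent centred Gaussians with a common covariance $\mathsf C$. So $\E\exp(-y/e^*\mathsf Ce)\to\exp(-\theta'y)$ for all $y$ and $e$, which forces $\mathsf C\to1/\theta'$ in probability. Hence $\Sigma(z)\to\theta'^{-1/2}G$ in law for each $z$.

On the above event $\log_+|\Sigma_{ik}|$ is subharmonic, and its expectation is bounded. So $\Sigma$ is tight as an analytic function. For any limit point, $\E\|\Sigma(z)\|^2$ is finite and independent of $z$. By Parseval's identity on circles, the limit is a constant function. Hurwitz's theorem proves the claim.

\medskip\noindent{\bf Step 5: Every admissible parameter occurs.}
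Keep the first $m$ atoms of $\omega$. If $\gamma>0$, write $\chi=\gamma(e^{-2i\phi_1}+e^{-2i\phi_2})/2$, and add $m$ atoms at each of the four points $\pm(4m/\gamma)^{1/4}e^{i\phi_l}$, $l=1,2$. Next, $k$ atoms at one point $a$ with $k\bar ax^2=b$ shift $\beta$ by any prescribed $b\ne0$. For large $k$ we can take $|a|$ as large, and $kx^2$ as small, as we wish. In this way we arrange $\beta_m\to\beta$. Finally put $\theta=h+\sum x_j$, summed over all chosen atoms. It is positive for large $m$ by admissibility. \qed

\subsection{The processes $\Xi_\omega$ are not Ginibre}

\begin{proposition}\label{notgin}
Let $\omega$ be admissible with $\beta\ne\infty$. Then $\Xi_\omega$ is not an affine image of $\mathrm{Gin}$. It is almost surely empty only if $\omega$ has no atoms and $\gamma=\beta=0$.
\end{proposition}

\begin{proof}
Both statements are clear for finite $\omega$. Suppose that $\omega$ is not finite, and that $\Xi_\omega$ is empty or Ginibre. Its intensity is then a constant $\varrho/\pi\ge0$. We derive a contradiction. Let $\mathsf N(w,t)$ be the number of atoms of $\omega$ in $\mathbb D(w,t)$.

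\medskip\noindent{\bf Step 1: No Gaussian part and no drift.}
Take $\omega_m\to\omega$, and fix a disc $\mathcal U$ whose closure contains no atom of $\omega$. For $z\in\mathcal U$ and $n=1$ we have $W_z(u)=W_z(1)\cF|_{Y=\sqrt u}$, and $W_z(1)=\exp\langle\log(1+|a-z|^{-2})\rangle$ is bounded above and below. So $\cE$ is bounded on $\mathcal U$, by Lemmas \ref{Y}(ii) and \ref{logdet}(a). By \eqref{lap}, as $m\to\infty$,
\begin{equation}\label{jensen}
\sum_j\log_+\frac{t^2}{|a_j-z|^2}+\oint_{z,t}\cE=\cE(z)+\varrho t^2+o(1).
\end{equation}
Since $\cE\ge0$, we get $\mathsf N(0,t)=O(t^2)$. If $\varrho=0$, there are no atoms at all.

Put $b=\beta-\sum\bar a_jx_j^2$; the series now converges absolutely. Lemma \ref{logdet}(c) gives $\cE(w)\ge u(-H(w,u))_+$, and
\[
-H(w,u)\to-h+2\Re(bw+\chi w^2)+\gamma(|w|^2+1-u)+\sum_j\Big(\frac1{|a_j-w|^2+u}-x_j\Big).
\]
For $|w-z|=t$ and $u=t^2/2$, the last sum is $O(\log t)$. By \eqref{jensen}, the circle mean of the positive part of this limit stays bounded as $t\to\infty$. This forces first $\gamma=0$, hence $\chi=0$, and then $b=0$. Since $\omega$ is not finite, it has infinitely many atoms, and so $\varrho>0$. From now on we may take $A_m=\mathrm{diag}(a_1,\dots,a_m)$ and $\theta_m=h+\sum_{j\le m}x_j$.

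Suppose that $\sum x_j<\infty$. By concavity of the logarithm and duality, the left side of \eqref{jensen} is at most
\[
\oint_{z,t}\log\int_0^\infty\theta e^{-\theta u}\prod_j\frac{|a_j-w|^2+u}{|a_j-z|^2}\,e^{2\Re\frac{w-z}{a_j-z}}\,du .
\]
The $j$th factor is at most $\exp((t^2+u)/|a_j-z|^2)$. Using this for all but finitely many $j$ gives the bound $o(t^2)$, uniformly in large $m$. This contradicts $\varrho>0$. Therefore, as $R\to\infty$,
\[
\mathsf h:=\sum_{|a_j|\le R}x_j\to\infty,\qquad\mathsf h=O(\log R).
\]
In the rest of the proof $R$ is large, and $m$ is large depending on $R$.

\medskip\noindent{\bf Step 2: The atoms are spread evenly far below scale $R$.}
Fix $C_0>2\varrho$ such that $\mathsf N(w,t)\le C_0t^2$ whenever $|w|\le3R$ and $t\ge R$. Put $t_*=Re^{-\varepsilon\mathsf h}$, where $\varepsilon>0$ is a small constant. In particular $t_*\ge\sqrt R$.

Let $|w|\le3R$ and $t\in[t_*,R]$, and assume that $\mathsf N(w,t')\le C_0t'^2$ for all $t'\ge t$. Put $u=t^2/\sqrt{\mathsf h}$. For $w'\in\mathbb D(w,2t)$,
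\begin{equation}\label{weak}
\theta-\sum_j\frac1{\max(|a_j-w'|^2,u)}\ge\mathsf h-C\Big(1+\sqrt{\mathsf h}+\log\frac Rt\Big)\ge\frac{\mathsf h}2 .
\end{equation}
The three error terms come, in order, from the atoms with $|a_j|>10R$ (paired with their terms $x_j$ in $\theta$), from the atoms in $\mathbb D(w,4t)$, and from the others. The constant $C$ does not depend on $\varepsilon$.

Raise each $\alpha_j=|a_j-w'|^2$ to $\max(\alpha_j,u)$. Lemma \ref{logdet}(b) and (a) give
\[
\cE(w')\le\sum_j\log_+\frac u{|a_j-w'|^2}+O(t^{-2}),\qquad\text{so}\qquad\int_{\mathbb D(w,2t)}\cE=O\big(t^4/\sqrt{\mathsf h}\big).
\]
Test \eqref{lap} against smooth cutoff functions of scale $t$. The error is $O(t^2/\sqrt{\mathsf h})$, so
\[
\varrho t'^2/2\le\mathsf N(w,t')\le2\varrho t'^2\qquad(t/2\le t'\le t).
\]
Thus our assumption passes from $t$ to $t/2$. Starting at $t=R$, we reach some $t\in[t_*,2t_*]$.

At this $t$, \eqref{weak} gives $H(w,t^2)>0$. So the concave function $\log W_w$, whose derivative is $-H(w,\cdot)$, attains its maximum in $[0,t^2]$. Its second derivative is at most $-c/t^2$ on $[0,2t^2]$, because $\mathsf N(w,t)\ge\varrho t^2/2$. With Lemma \ref{logdet}(c) we conclude that
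\begin{equation}\label{width}
\int_0^\infty W_w(u)\,du\le Ct_*\max_uW_w(u)\le Ct_*e^{\cE(w)}\qquad(|w|\le3R).
\end{equation}

\medskip\noindent{\bf Step 3: Comparison of the two sides of \eqref{palm}.}
In \eqref{tilde} we have $|\det L|\le(\sum_j|v_j|^2/|a_j-w|)^2$. So for $z\in\mathcal U$, Lemma \ref{T} gives
\[
\E[\delta(B)\det L]\le CJ(w)^2,\qquad J(w)=\sum_j\frac{x_j}{|a_j-w|}.
\]
The remaining factor in the integrand of \eqref{tilde} equals $W_w(u)W_z(1)^{-1}\prod_j|a_j-w|^2|a_j-z|^{-2}$. By \eqref{width} and \eqref{jensen}, for $t\in[R,2R]$ the right side of \eqref{palm} is at most
\[
Ct_*e^{\varrho t^2}\int_{\mathcal U}\Big(\oint_{z,t}J\Big)^2d^2z .
\]

For the left side we use Kostlan's theorem \cite[Section 4.7]{HKPV}. Under the reduced Palm law of $\mathrm{Gin}$ at $0$, the squared moduli of the points are distributed as independent Gamma variables $\Gamma_2,\Gamma_3,\dots$ of shapes $2,3,\dots$. Let $k=\lfloor\varrho t^2\rfloor$. By Fatou's lemma and translation invariance, the lower limit of the left side of \eqref{palm} is at least
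\[
c\prod_{j=2}^{k+1}\E\frac{\varrho t^2}{\Gamma_j}=c\,\frac{(\varrho t^2)^k}{k!}\ge c'\,\frac{e^{\varrho t^2}}t .
\]

Divide by $e^{\varrho t^2}$ and average over $t\in[R,2R]$. The function $t\mapsto\oint_{z,t}|a-w|^{-1}$ has only a logarithmic singularity, and its norm in $L^2([R,2R],dt/R)$ is at most $C/(R+|a|)$. By Minkowski's inequality, the norm of $\oint_{z,t}J$ is at most $C\mathsf h/R$. Hence
\[
\frac cR\le\frac{Ct_*\mathsf h^2}{R^2}=\frac{C\,\mathsf h^2e^{-\varepsilon\mathsf h}}R .
\]
This is false for large $R$, since $\mathsf h\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{class}}\label{secclass}

\noindent{\bf Step 1: A window much smaller than $\ell$ is empty.}
Suppose that $r_m/\ell_m(z_m)\to0$. Normalise at $z_m$ and pass to a subsequence. If $\kappa\to\infty$, the claim follows from Proposition \ref{conv}(a). If $\omega_m\to\omega$ with $\omega$ not finite, Lemmas \ref{T} and \ref{Y}(ii) give $R^{(1)}=O(\ell^{-2})$ on discs of radius $O(r_m)$. If $\omega$ is finite, then \eqref{r} holds with $r=0$, and the limiting determinant is a nonzero constant. In all cases $\xi((X-z_m)/r_m)$ converges to the empty configuration.

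\medskip\noindent{\bf Step 2: A parameter that is not admissible causes an explosion.}
Let $h=1$ and $\omega_m\to\omega$, with $\omega$ not admissible, and put $\ell=\ell(0)\le1$. We show that $\xi(X/\ell)$ is not tight.

The parameter $\omega$ is summable; put $\theta'=1+\sum x_j$. Along a subsequence $\ell\to\ell_0$ and $\ell\beta_m$ converges, and
\[
b:=\lim\ell\beta_m-\ell_0\sum_j\bar a_jx_j^2\ne0 .
\]
This includes the case $\beta=\infty$, where $\ell_0=0$ and $|b|\ge1$. Choose $\zeta$ with $2\Re(b\zeta)=\theta'+1$, and put $z=\ell\zeta$. Since $\gamma=0$, for each fixed $u>0$
\[
H(z,u)\to-1-\sum_j\frac1{|a_j-\ell_0\zeta|^2+u},\qquad
-\ell\,\partial_zH(z,u)\to b+\ell_0\sum_j\frac{\overline{a_j-\ell_0\zeta}}{(|a_j-\ell_0\zeta|^2+u)^2}.
\]
Both sums tend to $0$ as $u\to\infty$. The first limit shows that $\eta=\eta(z)\to\infty$. It also shows that $\mathsf D:=H(z,\eta)-H(z,u)$ has a limit in $[1,2]$ when $u$ is large. Comparing term by term, for $\eta\ge u$ we have
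\[
\kappa(z)\ge u\,\mathsf D,\qquad|\partial_zH(z,\eta)-\partial_zH(z,u)|\le u^{-1/2}\,\mathsf D .
\]
Let $m\to\infty$ and then $u\to\infty$. We get $\kappa(z)\to\infty$ and $\ell|\partial_zH(z,\eta)|\to|b|$. Also $\kappa(z)/\eta^2\to0$, because $\gamma=0$. So \eqref{scale} gives $\ell(z)/\ell\to0$. By Proposition \ref{conv}(a), the number of eigenvalues in $\mathbb D(z,\ell)$ tends to infinity in probability.

\medskip\noindent{\bf Step 3: Freezing.}
Suppose that $\xi(X_m)\to\xi$ and that $\ell_m\to0$ locally uniformly. We show that $\xi$ is deterministic.

Let $\mathcal C$ be a circle with $\xi(\mathcal C)=0$ almost surely. If $z_m\to z\in\mathcal C$, then $\xi((X-z_m)/\ell(z_m))$ converges to the empty configuration. Normalise at $z_m$. By Proposition \ref{conv}, Step 2 and Proposition \ref{notgin}, $\kappa(z_m)$ stays bounded, and every limit parameter has no atoms and $\gamma=\beta=0$. Hence $\kappa(z_m)\to1$ and $\eta(z_m)/\ell(z_m)^2\to1$. By compactness there is a fixed annulus around $\mathcal C$ on which, for large $m$,
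\[
\kappa\le5/4,\qquad\eta\le2\ell^2 .
\]
On this annulus $\alpha_j=|a_j-z|^2\ge\eta$ for all $j$. So it contains no atoms, and uniformly on it
\[
H(z,0)=\frac1\eta-\sum_j\frac\eta{\alpha_j(\alpha_j+\eta)}\ge\frac{1-2(\kappa-1)}\eta\ge\frac1{2\eta}\to\infty .
\]
The function $H(\cdot,0)$ is positive there, and $-\partial\bar\partial H(\cdot,0)=\sum\alpha_j^{-2}$. On small discs of fixed radius centred in a thinner annulus, $\sum\alpha_j^{-2}$ varies by a bounded factor. Green's formula therefore gives $\sum\alpha_j^{-2}\le CH(z,0)$ on the thinner annulus. By Lemma \ref{logdet}(a), $\cE\le C/H(\cdot,0)\to0$ there.

By Lemma \ref{sep}, with probability tending to one the number of eigenvalues inside $\mathcal C$ equals the number of atoms inside $\mathcal C$. So $\xi$ gives a deterministic mass to the disc bounded by $\mathcal C$. Countably many such discs form a base of the topology, and hence $\xi$ is deterministic.

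\medskip\noindent{\bf Step 4: Conclusion.}
Let $\xi$ be a local limit. Absorbing $z_m$ and $r_m$ into the ensembles, we have $\xi(X_m)\to\xi$. If $\ell_m\to0$ locally uniformly, then $\xi$ is of type (IV) by Step 3.

Otherwise, along a subsequence, there are convergent points $z_m'$ with $\ell_m(z_m')\to\ell_0\in(0,\infty]$. If $\ell_0=\infty$, then $\xi$ is empty by Step 1. If $\ell_0<\infty$, normalise at $z_m'$. Along a further subsequence, either $\kappa\to\infty$, or $\omega_m\to\omega$, and in the second case $\omega$ is admissible by Step 2. In each case of Proposition \ref{conv} the scale is comparable to $\ell_m(z_m')$. So $\xi$ is an affine image of a process of type (I), (II) or (III).

Conversely, types (I)--(III) occur by Proposition \ref{conv}. For type (IV), take the first $m$ points of the configuration as atoms and let $s\to0$ fast enough.

Finally, to any ensemble add $k^3$ atoms at each of $\pm k,\pm ik$, and increase $\theta$ by $4k^3/(1+k^2)$. As $k\to\infty$ the parameter converges to the original one, and so does the eigenvalue process. After rescaling to $\tau=1$, the operator norm of the mean tends to $1$. A diagonal argument gives the last assertion. \qed

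\subsection{Proof of Theorem \ref{iff}}

The condition is sufficient by Proposition \ref{conv}(a).

For necessity, we first note that no $\mathrm{Pol}_W$ is an affine image of $\mathrm{Gin}$. Indeed, by \eqref{kernel},
\[
1-\frac{R^{(2)}(z,z')}{R^{(1)}(z)R^{(1)}(z')}=\frac{|\Phi(z+\bar z')|^2}{\Phi(z+\bar z)\Phi(z'+\bar z')} .
\]
If this were $e^{-\varrho|z-z'|^2}$, then $(\log\Phi)''=\varrho$ on $\mathbb R$. So $W(u)1_{u>0}$ would be a Gaussian function on the whole line, which is impossible.

Now take $z_m=0$ and $r_m=1$, and suppose that $\xi(X_m)\to\mathrm{Gin}$. Apply Step 4 of Section \ref{secclass}, together with the fact just proved and Proposition \ref{notgin}. Every subsequence then has a further subsequence, and bounded points $z_m'$, along which $\kappa(z_m')\to\infty$ and $\ell(z_m')\to\ell_0\in(0,\infty)$.

Normalise at $z_m'$. The original base point becomes a point $z=O(\ell)$. By \eqref{P} with $n=1$ we have $H(z,1)=O(\sqrt\kappa)$, while $\partial_uH(z,u)\ge c\kappa$ for $1/2\le u\le2$. Hence $\eta(z)\to1$ and $\kappa(z)\sim\kappa\to\infty$. In the original coordinates, this shows that $\kappa_m(0)\to\infty$ along the whole sequence. By Proposition \ref{conv}(a), $\xi(X_m/\ell_m(0))$ also converges to $\mathrm{Gin}$, which forces $\ell_m(0)\to1$. \qed

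\end{document}
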